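# Offline $Q^*$ Estimation under Unobserved Heterogeneity: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline reinforcement learning, a generative model of the environment estimates a density in $2d_x+d_a$ variables, where $d_x$ and $d_a$ are the state and action dimensions. The optimal action-value function $Q^*$ has only $d_x+d_a$ arguments, so the model appears to be a statistical detour. We show that its cost is unavoidable when the trajectories come from a heterogeneous population, and we determine the minimax rate in that setting.

We observe $n$ trajectories of length $T$. Each follows its own $\alpha$-Hölder transition density and behavior policy, drawn from an arbitrary unknown distribution. The targets are the history-dependent optimal action-value function and policy for a new individual. For every fixed discount factor, and for $T$ at least polylogarithmic in $n$, the minimax estimation error and regret both have order
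$$n^{-1/2}+(nT)^{-\frac{\alpha}{2d_x+d_a+2\alpha}},$$
with no logarithmic factor. The lower bound needs only two types of individuals. The upper bound requires no separation, finite dimension or smoothness of the population distribution, and it allows the behavior policy to depend on the unobserved type. It is attained by an explicit generative model that is learned without reference to the reward.

## 1 Introduction

Offline reinforcement learning (RL) estimates optimal decisions from recorded trajectories. Value-based methods regress Bellman targets on the state–action pair, while model-based methods first learn the law of the next state. Chen et al. (2026) analyze the second route with conditional diffusion models. For $\alpha$-Hölder densities, under further regularity and coverage conditions, they estimate $Q^*$ from $\tilde n$ transitions at the rate $\widetilde{\mathcal O}(\tilde n^{-\alpha/(2d_x+d_a+2\alpha)})$. Their lower bound is $\tilde n^{-\alpha/(d_x+d_a+2\alpha)}$. The extra $d_x$ is the cost of learning the whole transition density. In a single Markov decision process (MDP), the Bellman equation needs only a conditional mean, and nothing calls for this cost.

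Recorded trajectories seldom come from a single MDP. In the sepsis study of Chen et al. (2026), each trajectory is a patient, and policies are evaluated in a personalized simulator. When individuals have different unobserved dynamics, a transition moves the state and also gives evidence about who is being treated. That evidence is a ratio of transition densities, and the optimal action depends on it. This raises a question: *under unobserved heterogeneity, is the sample size needed to learn one transition density necessary for optimal control, and is it also sufficient?*

There are three obstacles to sufficiency. The population distribution is an unknown measure on an infinite-dimensional space. The optimal value depends on the whole history, and accuracy $\epsilon$ involves histories of length about $\log(1/\epsilon)$. Finally, a short trajectory says little about its own transition density, while pooling the trajectories into one MDP is inconsistent.

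We overcome these obstacles by grouping individuals at a coarse resolution of order $1-\gamma$, where $\gamma$ is the discount factor. This resolution does not shrink with the sample size. Within a group, the likelihood of a history is a convergent power series in the deviation of an individual from the group center. We estimate every moment of this deviation at the rate of a single density, with an error that decays geometrically in the order of the moment.

### 1.1 Contribution

- We construct an estimator of the optimal Bellman operator on histories. It attains the rate of one transition density at the pooled sample size $nT$, plus an unavoidable term $n^{-1/2}$. The guarantee holds for every population distribution and simultaneously for all history-dependent policies.
- We prove matching lower bounds for $Q^*$ estimation and for regret. With two types and one fixed reward, no method, model-based or otherwise, avoids the dimension $2d_x+d_a$. We also prove that polynomial accuracy for $Q^*$ requires trajectories of at least logarithmic length.

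**Theorem 1.1 (Informal).** *Fix $\gamma\in(0,1)$, and let $T$ exceed a suitable power of $\log(3nT)$. Then*
$$\inf_{\widehat Q}\sup_\Pi\mathbb E\|\widehat Q-Q^*\|_\Pi\ \asymp\ \inf_{\widehat\pi}\sup_\Pi\mathbb E\,\mathrm{Reg}(\widehat\pi)\ \asymp\ \underbrace{n^{-1/2}}_{\text{sampling individuals}}+\underbrace{(nT)^{-\frac{\alpha}{2d_x+d_a+2\alpha}}}_{\text{one transition density}}$$
*for the worst bounded continuous reward. The suprema are over all distributions $\Pi$ on the Hölder class.*

### 1.2 Related Work

**Smooth MDPs.** The closest work is Chen et al. (2026), from which we take the density class and the two-stage design. Tang et al. (2025) prove that conditional diffusion models are minimax optimal density estimators. Haußmann et al. (2026) study minimax rates for fitted $Q$-iteration with continuous actions. These works concern a single environment.

**Heterogeneous MDPs.** Our target is the Bayes-adaptive optimum (Duff, 2002) under an unknown prior. Tamar et al. (2022) and Rimon et al. (2022) study this problem when the $n$ training MDPs are given exactly. The first obtains regret of order $n^{-1/4}$ on finite spaces. The second obtains $(\log n/n)^{s/(2s+k)}$ for an $s$-Hölder prior density on $k$ parameters. Kwon et al. (2024) treat online learning in finite mixtures of tabular MDPs, and Kausik et al. (2023) recover separated tabular mixtures. Agarwal et al. (2021) assume a low-rank structure. Miao et al. (2025) assume finitely many subgroups and learn policies for the sampled individuals. Here each training MDP is nonparametric and is seen only through one trajectory.

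**Statistical tools.** Rates of the form $n^{-1/2}+(nT)^{-\beta}$ are known for means and covariances of functional data (Cai and Yuan, 2010, 2011). Our moment bound is an analogue for all orders, in a norm that controls adaptive policies. We use the sparse tensor products of Smolyak (1963). Related truncations of higher-order statistics appear in Robins et al. (2008). Estimating moments after a coarse localization follows Han et al. (2018), and the blocking argument follows Yu (1994).

### 1.3 Outlines

Section 2 defines the problem, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 concludes. The Appendix contains all proofs.

## 2 Preliminaries

### 2.1 Heterogeneous Markov Decision Processes

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal A=[0,1]^{d_a}$, with $d_x,d_a\ge1$. We write $w=(x,a)$ for a state–action pair, $y$ for a next state, and $u=(w,y)\in\mathcal U=[0,1]^d$ for a transition. Put
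$$d_w=d_x+d_a,\qquad d=2d_x+d_a,\qquad \beta=\frac{\alpha}{d+2\alpha}.$$
Fix $\alpha>0$, $\Sigma>1$ and $0<B_l<1<B_u$. The Hölder ball $\mathcal H^\alpha(\Sigma)$ consists of the functions whose derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $\Sigma$, and whose derivatives of that order are $(\alpha-\lceil\alpha\rceil+1)$-Hölder with constant $\Sigma$.

**Definition 2.1 (Type).** A type is a pair $\theta=(p_\theta,b_\theta)$ of a transition density $p_\theta(y|w)$ and a behavior policy density $b_\theta(a|x)$. Both lie in $\mathcal H^\alpha(\Sigma)$ and take values in $[B_l,B_u]$. A population is any Borel probability measure $\Pi$ on the types, with the uniform metric.

The unobserved types $\theta_1,\dots,\theta_n$ are independent draws from $\Pi$. Individual $i$ starts from a common initial law $\nu$ and makes $T$ transitions under $\theta_i$. These trajectories form the dataset $\mathbb D$.

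The reward is a given continuous function $R:\mathcal U\to[0,R_{\max}]$. Its conditional mean is therefore unknown and varies with the type. A noisy reward can be recorded as a state coordinate.

A new individual has type $\theta\sim\Pi$ and starts from $\nu$. A policy $\pi$ chooses $A_t$, possibly at random, from the history $H_t=(X_1,A_1,\dots,X_t)$. We write $\mathbb E^\pi$ for the resulting expectation and $U_t=(X_t,A_t,X_{t+1})$. The likelihood of $k$ transitions and the predictive density are
$$m_k(u_{1:k})=\int\prod_{t=1}^kp_\theta(u_t)\,\Pi(d\theta),\qquad \bar p(y|h_t,a)=\frac{m_t(u_{1:t})}{m_{t-1}(u_{1:t-1})},$$
where $m_0=1$ and $u_t=(x_t,a,y)$. The optimal action-value function $Q^*$ is the bounded fixed point of
$$\mathcal T^*Q(h_t,a)=\int\Big[R(x_t,a,y)+\gamma\sup_{a'}Q\big((h_t,a,y),a'\big)\Big]\bar p(y|h_t,a)\,dy.\tag{2.1}$$
Suprema over actions are taken over rational points. This ensures measurability and does not affect the continuous function $Q^*$. With $V^*(h)=\sup_aQ^*(h,a)$, the loss in expected discounted reward relative to the best policy is
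$$\mathrm{Reg}(\pi)=\sum_{t\ge1}\gamma^{t-1}\mathbb E^\pi\big[V^*(H_t)-Q^*(H_t,A_t)\big].\tag{2.2}$$
We measure estimation error by
$$\|F\|_\Pi^2=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\sup_\pi\mathbb E^\pi F(H_t,A_t)^2 .$$
This dominates $\|F\|^2_{L^2(\rho^\pi)}$ for the discounted occupancy measure $\rho^\pi$ of every policy, including deterministic ones.

### 2.2 Piecewise Polynomial Projections

A function on $\mathcal U$ has *level $j$* if, on each dyadic cube of side $2^{-j}$, it is a polynomial of degree less than $\lceil\alpha\rceil$ in each coordinate. Let $K_j$ be the $L^2$ projection onto these functions. It also acts on finite measures through its kernel. We use the standard bounds
$$|K_j(u,u')|\le C2^{jd}\,\mathbf 1\{u,u'\text{ lie in the same cube}\},\qquad \|f-K_jf\|_\infty\le C2^{-\alpha j},\tag{2.3}$$
the second for $f$ in a fixed $\alpha$-Hölder ball.

By Lagrange interpolation, there is a product grid $\mathcal V_j$ of at most $C2^{jd}$ points with the following property. Every value of a level-$j$ function is a fixed linear combination of its grid values, with coefficients of absolute sum at most $C$. Hence a function on $\mathcal U^r$ of level $j$ in each argument has supremum norm at most $C^r$ times its largest absolute value on $\mathcal V_j^r$.

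### 2.3 Notations

Constants $C$, and those hidden in $\lesssim$, depend only on $(d_x,d_a,\alpha,\Sigma,B_l,B_u)$. For a random variable $Z$, put $\langle Z\rangle_\varrho=(\mathbb E|Z|^\varrho)^{1/\varrho}$. Expectations of suprema are understood as outer expectations.

We write $\mathbb E_q^\pi$ for expectation when all transitions have density $q$. Thus $\mathbb E_1^\pi$ refers to uniform transitions, and $\mathbb E^\pi F(U_{1:k})=\mathbb E_1^\pi[m_kF]$. For nonnegative functions of $u_{1:k}$, define the pseudometric
$$\mathsf h_k(F,F')=\sup_\pi\Big(\mathbb E_1^\pi\big(\sqrt F-\sqrt{F'}\big)^2\Big)^{1/2}.$$

## 3 Method

We first estimate $\bar p$, and then solve the estimated Bellman equation. For a small constant $\eta_0$ and a large constant $C_0$, set
$$\eta=\eta_0(1-\gamma),\qquad \ell=\lceil C_0\log(3nT)\rceil .$$
Let $j_0$ be the least integer with $2^{(\alpha\wedge1)j_0}\ge(\ell/\eta)^2$.

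### 3.1 Optimal Bellman Operator Learning

**Local expansion.** Under its behavior policy, the state chain of type $\theta$ has transition density at least $B_l$. Its stationary density $\varpi_\theta$ is a mixture of the densities $p_\theta(\cdot|w)$. Hence the stationary density of a transition,
$$f_\theta(u)=\varpi_\theta(x)\,b_\theta(a|x)\,p_\theta(y|w),$$
lies in a fixed $\alpha$-Hölder ball and takes values in $[B_l^3,B_u^3]$. For a function $F$ on $\mathcal U$, let $F^\circ(w)=\int F(w,y)\,dy$. Then $p_\theta=f_\theta/f_\theta^\circ$.

A *center* is a piecewise continuous function $g:\mathcal U\to[B_l^3/2,2B_u^3]$. For a center $g$, define
$$q=g/g^\circ,\qquad S_0F=-F^\circ/g^\circ,\qquad S_1F=F/g+S_0F .$$
If $\Delta=f_\theta-g$ satisfies $\|\Delta\|_\infty\le\eta$, then
$$\frac{p_\theta}{q}=\frac{1+\Delta/g}{1+\Delta^\circ/g^\circ}=1+\sum_{r\ge1}(S_1\Delta)(S_0\Delta)^{r-1}.$$
Multiplying over $k$ transitions gives
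$$\prod_{t=1}^k\frac{p_\theta(u_t)}{q(u_t)}=1+\sum_{r\ge1}\mathcal L^g_{k,r}\Delta^{\otimes r}(u_{1:k}).\tag{3.1}$$

The linear map $\mathcal L^g_{k,r}$ acts on a function $F$ on $\mathcal U^r$ as follows. Split the arguments of $F$ into consecutive blocks of sizes $r_1,\dots,r_k\ge0$. Apply $S_1$ in the first argument of each nonempty block and $S_0$ in all other arguments. Then set every argument of block $t$ equal to $u_t$. Finally, sum over the $\binom{k+r-1}{r}$ choices of block sizes.

**Segments and clusters.** Cut each trajectory into pieces of $\ell$ transitions, and call the even-numbered pieces *segments*. Put $L=\lfloor T/(4\ell)\rfloor$. The pilot estimate $\tilde f_i$ is $K_{j_0}$ applied to the empirical measure of the transitions in the first $L$ segments of individual $i$. If some pilot is not a center, output the uniform transition density.

Otherwise, greedily choose a maximal set $\{g_c\}$ of pilots whose pairwise uniform distances exceed $\eta/2$. Assign each individual to a center $g_c$ within $\eta/2$ of its pilot. Let $n_c$ be the size of cluster $c$, and put $q_c=g_c/g_c^\circ$.

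**Moment estimation.** Let $j_c$ be the largest integer with $2^{j_c(d+2\alpha)}\le n_cT$. Put $D_0=K_{j_0}$ and $D_\lambda=K_{j_0+\lambda}-K_{j_0+\lambda-1}$ for $\lambda\ge1$.

For each $r\le\ell$, form $r$ disjoint groups of $L_r=\lfloor L/r\rfloor$ segments from the next $L$ segments of individual $i$. Let $\widehat P_{i,s}$ be the empirical measure of the transitions in group $s$. Define
$$\widehat\mu_{c,r}=\frac1{n_c}\sum_{i\in c}\ \sum_{\substack{\lambda_1,\dots,\lambda_r\ge0\\ \lambda_1+\dots+\lambda_r\le j_c-j_0}}\ \bigotimes_{s=1}^rD_{\lambda_s}\big(\widehat P_{i,s}-g_c\big).\tag{3.2}$$
The $r$ factors share one resolution budget, so they cannot all be fine at once. This keeps the dimension $rd$ out of the rate. Following (3.1), set
$$\widehat G_{c,k}=1+\sum_{r=1}^\ell\mathcal L^{g_c}_{k,r}\widehat\mu_{c,r},\qquad \widehat m_k=\sum_c\frac{n_c}n\,q_c^{\otimes k}\,(\widehat G_{c,k})_+,\qquad \widehat p(y|h_t,a)=\frac{\widehat m_t}{\int\widehat m_t\,dy}.\tag{3.3}$$
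We take $\widehat p=1$ where the denominator vanishes.

### 3.2 Value Function Learning

Let $\widehat{\mathcal T}^*$ be (2.1) with $\widehat p$ in place of $\bar p$. It is a $\gamma$-contraction on bounded Borel functions.

**Algorithm 1 (Offline $Q^*$ estimation by local moments).**

1. Compute the pilots and the clusters.
2. Compute the moments (3.2) and the generative model (3.3).
3. Return the fixed point $\widehat Q$ of $\widehat{\mathcal T}^*$.
4. Return the policy $\widehat\pi$ that takes the first rational action whose $\widehat Q$-value is within $R_{\max}/n$ of the supremum.

Steps 1 and 2 do not use the reward. The analysis is statistical and assumes that step 3 is solved exactly.

## 4 Theoretical Analysis

The error of the learned operator at time $t$ is measured by
$$\delta_t^2=\sup_\pi\mathbb E^\pi\int\Big(\sqrt{\widehat p(y|H_t,A_t)}-\sqrt{\bar p(y|H_t,A_t)}\Big)^2dy\ \le\ 2.$$
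Let $m_t^{(n)}=n^{-1}\sum_ip_{\theta_i}^{\otimes t}$ be the likelihood for the sampled individuals.

**Lemma 4.1 (Error decomposition).** *Whenever $\widehat m_t$ is defined,*
$$\delta_t\le\underbrace{2\,\mathsf h_t(\widehat m_t,m_t^{(n)})}_{\text{Part I}}+\underbrace{2\,\mathsf h_t(m_t^{(n)},m_t)}_{\text{Part II}}.$$

Part I comes from seeing each type through only one trajectory, and it is the main difficulty. Part II comes from sampling the types.

**Assumption 4.1 (Trajectory length).** $T\ge\ell^{12}\,2^{j_0(d+2\alpha)}$.

This holds whenever
$$T\ge\Big(\frac{C\log(3nT)}{1-\gamma}\Big)^\kappa,\qquad \kappa=12+\frac{2(d+2\alpha)}{\alpha\wedge1}.$$

Let $M$ be the largest number of types in the support of $\Pi$ whose densities $f_\theta$ are pairwise at uniform distance at least $\eta/4$. Put
$$\varepsilon_{n,T}=\sqrt{\frac Mn}+\Big(\frac M{nT}\Big)^\beta .$$
The entropy bound for Hölder balls (Kolmogorov and Tikhomirov, 1959) gives $\log M\le C(1-\gamma)^{-d/\alpha}$ for every $\Pi$. Thus $M$ is bounded uniformly in $n$, $T$ and $\Pi$.

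### 4.1 Error Bound for Optimal Bellman Operator Learning

Call the data *ideal* if, given the types, the segments are independent and stationary. Call a function $\Delta$ *small* if
$$\|\Delta\|_\infty\le\eta\quad\text{and}\quad\|\Delta-K_j\Delta\|_\infty\le C2^{-\alpha j}\ \text{ for all }j\ge0.\tag{4.1}$$

**Lemma 4.2 (Localization).** *Under Assumption 4.1, the joint law of the types and segments is within $(nT)^{-2}$ of the ideal law in total variation. For ideal data, there is an event $\mathcal E$ of probability at least $1-(nT)^{-2}$, determined by the types and pilots, on which:*

1. *all pilots are centers;*
2. *there are at most $M$ clusters;*
3. *$\Delta_i=f_{\theta_i}-g_c$ is small for every cluster $c$ and every $i\in c$.*

For a bounded piecewise continuous function $F$ on $\mathcal U^r$, define
$$\|F\|_{(s)}=\sup_{w_s}\Big(\int\sup_{u_t:\,t\ne s}F(u_{1:r})^2\,dy_s\Big)^{1/2},\qquad \|F\|_*=\inf\Big\{\sum_{s=1}^r\|F_s\|_{(s)}:F=\sum_{s=1}^rF_s\Big\}.$$
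Then $\|F\|_*\le\|F\|_{(s)}\le\|F\|_\infty$. Integrating over one next state, rather than taking a full supremum, removes the logarithm from the rate.

**Lemma 4.3 (From moments to policies).** *For every center $g$, with $q=g/g^\circ$,*
$$\sup_\pi\big(\mathbb E_q^\pi(\mathcal L^g_{k,r}F)^2\big)^{1/2}\le C^r\binom{k+r-1}{r}\|F\|_* .$$

**Lemma 4.4 (Moment estimation).** *Let Assumption 4.1 hold and the data be ideal. Condition on types and pilots in $\mathcal E$, and put $\mu_{c,r}=n_c^{-1}\sum_{i\in c}\Delta_i^{\otimes r}$. For $1\le r\le\ell$,*
$$\big\langle\|\widehat\mu_{c,r}-\mu_{c,r}\|_*\big\rangle_2\le C^r\eta^{r-2}(n_cT)^{-\beta}.$$

The constants in (4.1) and in these two lemmas do not depend on $\eta_0$. We may therefore choose $\eta_0$ small enough to sum the series (3.1).

**Theorem 4.1 (Operator learning).** *Under Assumption 4.1, for every $\Pi$, $\nu$ and $t\ge1$,*
$$\langle\delta_t\rangle_2\lesssim(1-\gamma)^{-2}\,e^{(1-\gamma)t/4}\,\varepsilon_{n,T}.$$

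### 4.2 Error Bound for Value Function Learning

The growth in $t$ in Theorem 4.1 is slower than the discounting. The next lemma converts this into a bound on values. Put $e_t=\sup_\pi\big(\mathbb E^\pi|\widehat Q-Q^*|^2(H_t,A_t)\big)^{1/2}$.

**Lemma 4.5.** *For every dataset,*
$$e_t\le\frac{2R_{\max}}{1-\gamma}\sum_{k\ge t}\gamma^{k-t}\delta_k,\qquad \mathrm{Reg}(\widehat\pi)\le\frac{2\|\widehat Q-Q^*\|_\Pi+R_{\max}/n}{1-\gamma}.$$

### 4.3 Main Results

**Theorem 4.2 (Upper bound).** *Under Assumption 4.1, for every population $\Pi$, initial law $\nu$ and reward $R$,*
$$\big\langle\|\widehat Q-Q^*\|_\Pi\big\rangle_2\lesssim\frac{R_{\max}}{(1-\gamma)^4}\,\varepsilon_{n,T},\qquad \mathbb E\,\mathrm{Reg}(\widehat\pi)\lesssim\frac{R_{\max}}{(1-\gamma)^5}\,\varepsilon_{n,T}.$$

**Remark 4.1.** The estimator does not use $M$. For a finite mixture, $M$ is at most the number of types, however close or rare they are. The bounds are then polynomial in the horizon. For unrestricted populations, $M$ can be exponential in a power of the horizon, but the exponents of $n$ and $T$ do not change. The only coverage conditions are the density bounds of Definition 2.1.

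**Theorem 4.3 (Information-theoretic lower bound).** *Let $\gamma\in(0,1)$, let $\nu$ be uniform, and let $\rho$ be the occupancy measure of the uniform policy. There is a smooth reward $R(y)\in[0,1]$ such that, for all $n,T\ge1$, both*
$$\inf_{\widehat Q}\sup_\Pi\mathbb E\|\widehat Q-Q^*\|_{L^1(\rho)}\qquad\text{and}\qquad\inf_{\widehat\pi}\sup_\Pi\mathbb E\,\mathrm{Reg}(\widehat\pi)$$
*are at least $c_\gamma\big(n^{-1/2}+(nT)^{-\beta}\big)$. This holds even if $\Pi$ has two types, the behavior policy is uniform, and each training trajectory is labeled by its group.*

*For unrestricted $\Pi$, the first quantity is also at least $e^{-C_\gamma T}$, whatever the value of $n$. The positive constants $c_\gamma,C_\gamma$ do not depend on $n$ or $T$.*

Theorems 4.2 and 4.3 prove Theorem 1.1.

**Remark 4.2.** Suppose that Assumption 4.1 holds and $T\le n^{d/(2\alpha)}$. In terms of the total budget $\tilde n=nT$, the minimax rate is then $\tilde n^{-\alpha/(2d_x+d_a+2\alpha)}$. This is the exponent in the upper bound of Chen et al. (2026).

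For comparison, take a single type and the same reward. Every Bellman target is then $\alpha$-Hölder in $w$. The standard analysis of fitted $Q$-iteration with a uniformly accurate regression estimator (Stone, 1982) gives $\widetilde{\mathcal O}(\tilde n^{-\alpha/(d_x+d_a+2\alpha)})$. Passing from one type to two therefore adds $d_x$ to the effective dimension. Passing from two types to an arbitrary population adds nothing further.

## 5 Conclusion

We determined the minimax rate of offline $Q^*$ estimation and policy learning for an arbitrary population of smooth MDPs. Apart from the $n^{-1/2}$ cost of sampling individuals, it is the rate of estimating one transition density from all recorded transitions. Learning a generative model and then solving its Bellman equation is thus optimal in this setting.

Several questions remain open. We have not shown that the dependence on $1-\gamma$ is sharp. The shortest trajectories that permit this rate for $Q^*$ have length between $\log n$ and $\log^\kappa n$, up to constants. Our generative model is built from polynomial projections, and we do not know whether a history-conditioned diffusion model trained by score matching attains the same rate.

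# Appendix

Appendix A proves the localization and moment bounds. Appendix B treats the Bellman operator, and Appendix C treats the value function. Appendix D proves the lower bounds. Appendix E states the probability inequalities that we use.

## A Bounds on the Local Moments

Put $v_0=2^{j_0d}/T$. The choice of $j_0$ and Assumption 4.1 give
$$2^{j_0}\ge\ell^2,\qquad 2^{-\alpha j_0}\le(\eta/\ell)^2,\qquad v_0\le\ell^{-12}2^{-2\alpha j_0},\qquad L_r\ge\frac{T}{16r\ell}.\tag{A.1}$$

For a small $\Delta$ and $r\ge1$, put $\Gamma_{j,r}\Delta=(K_j\Delta)^{\otimes r}-(K_{j-1}\Delta)^{\otimes r}$, with $K_{-1}=0$. This function has level $j$ in each argument. Changing one factor at a time gives
$$\|\Gamma_{j,r}\Delta\|_\infty\le C^r\eta^{r-1}2^{-\alpha j}.\tag{A.2}$$

### A.1 Proof of Lemma 4.2

From any starting point, the state chain is within $(1-B_l)^\ell$ of stationarity after $\ell$ steps. Each segment is preceded by $\ell$ discarded transitions. Coupling the segments successively with independent stationary ones therefore fails with probability at most $nT(1-B_l)^\ell\le(nT)^{-2}$.

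For a stationary segment $U_1,\dots,U_\ell$ and $j\ge j_0$, let $Z_j(u)=\ell^{-1}\sum_tK_j(u,U_t)$. Then
$$|Z_j(u)|\le C2^{jd},\qquad \mathbb EZ_j(u)^2\le C2^{jd}/\ell.\tag{A.3}$$
To see the second bound, expand the square. If $|t-t'|\le1$, then $\mathbb E|K_j(u,U_t)K_j(u,U_{t'})|\le C2^{jd}$ by Cauchy–Schwarz. Otherwise $(U_t,U_{t'})$ has a bounded density, and this expectation is at most $C$. Since $2^{jd}\ge\ell$, (A.3) follows.

Let $\mathcal E$ be the event that $\|\tilde f_i-K_{j_0}f_{\theta_i}\|_\infty\le2^{-\alpha j_0}$ for all $i$. At a fixed point, this difference is a sum of independent centered terms bounded by $C\ell v_0$, with total variance at most $Cv_0$. Bernstein's inequality on $\mathcal V_{j_0}$ and (A.1) give
$$\mathbb P(\mathcal E^c)\le CnTe^{-\ell^{11}/C}\le(nT)^{-2}.$$

On $\mathcal E$ we have $\|\tilde f_i-f_{\theta_i}\|_\infty\le C2^{-\alpha j_0}\le\eta/8$. Thus the pilots are centers and $\|\Delta_i\|_\infty\le\eta$. The true densities of the individuals chosen as centers are $\eta/4$-separated, so there are at most $M$ clusters.

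For $j\ge j_0$ we have $K_jg_c=g_c$. For $j<j_0$, the function $g_c$ is within $C2^{-\alpha j_0}$ of some $f_\theta$. In both cases (2.3) gives the second part of (4.1). ∎

### A.2 Proof of Lemma 4.4

Put $J=j_c-j_0$ and $\epsilon=2^{-\alpha j_c}\le C(n_cT)^{-\beta}$. By (A.1) and the definition of $j_c$,
$$j_0\le j_c<\ell,\qquad \epsilon\le\ell^{-2},\qquad 2^{j_cd}\le n_cT\epsilon^2.\tag{A.4}$$
By (4.1), $\|D_\lambda\Delta_i\|_\infty\le a_\lambda$, where $a_0=C\eta$ and $a_\lambda=C2^{-\alpha(j_0+\lambda)}$ for $\lambda\ge1$. Consequently,
$$\sum_{\lambda=1}^J2^{\alpha\lambda}a_\lambda\le\frac{C\eta}{\ell},\qquad \sum_{\lambda=0}^J2^{\alpha\lambda}a_\lambda\le C\eta.\tag{A.5}$$

Write $\widehat P_{i,s}-g_c=\Delta_i+\xi_{i,s}$. The signed measures $\xi_{i,s}$ are independent and centered. We expand (3.2) according to the number of noise factors. For a multi-index $\lambda$, let $|\lambda|$ be the sum of its entries.

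**Step 1: no noise factor.** Fix $\Delta=\Delta_i$. For $0\le s\le r$, let
$$F_s=\sum_{\lambda_1+\dots+\lambda_s\le J}D_{\lambda_1}\Delta\otimes\dots\otimes D_{\lambda_s}\Delta\otimes\Delta^{\otimes(r-s)}.$$
Then $F_0=\Delta^{\otimes r}$, and $F_r$ is the noiseless term. Summing over $\lambda_s$ gives
$$F_{s-1}-F_s=\sum_{\lambda\in\mathbb N_0^{s-1},\,|\lambda|\le J}\ \bigotimes_{t<s}D_{\lambda_t}\Delta\otimes\big(\Delta-K_{j_c-|\lambda|}\Delta\big)\otimes\Delta^{\otimes(r-s)}.$$
The middle factor is at most $C\epsilon2^{\alpha|\lambda|}$ in absolute value. By (A.5), $\|F_0-F_r\|_\infty\le C^r\eta^{r-1}\epsilon$.

**Step 2: one noise factor.** Let $j_0\le j\le j_c$ and $j'\ge0$. Let $\phi_i$ be nonrandom functions on $\mathcal U^{r-1}$, of level $j'$ in each argument and bounded by one. We claim that
$$F(u_s,v)=\frac1{n_c}\sum_{i\in c}K_j\xi_{i,s}(u_s)\,\phi_i(v)\quad\text{satisfies}\quad\big\langle\|F\|_{(s)}\big\rangle_2\le C^r(j'+1)\epsilon.\tag{A.6}$$

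The function $F$ is a sum of $n_cL_r$ independent centered terms, one for each segment. By (A.1), (A.3) and (A.4), its pointwise variance is at most $Cr\epsilon^2$. Each term is bounded by $Cr\ell\epsilon^2\le Cr\epsilon/\ell$. Define
$$\Phi(w)=\Big(\int\max_{v\in\mathcal V_{j'}^{r-1}}F(w,y,v)^2\,dy\Big)^{1/2}.$$
The logarithm of the size of this grid is at most $Cr(j'+1)$. Lemma E.1(a) and Fubini's theorem give $\mathbb E\Phi(w)\le Cr^2(j'+1)\epsilon$.

Next we bound the fluctuations of $\Phi(w)$. It is a norm on a finite-dimensional space of functions of $(y,v)$. Each linear functional in the dual unit ball is represented by some $\psi(y,v)$ with $\int\psi^*(y)^2dy\le1$, where $\psi^*=\sum_v|\psi(\cdot,v)|$. For a stationary transition $U=(W,Y)$, (2.3) gives
$$\int|K_j((w,y),U)|\,\psi^*(y)\,dy\le C2^{jd_w}\,\mathbf 1\{W\text{ lies in the cube of }w\}\,\psi_j^*(Y),$$
where $\psi_j^*$ averages $\psi^*$ over dyadic cubes of side $2^{-j}$. Since $U$ has a bounded density, the right side has second moment at most $C2^{jd_w}$. By Jensen's inequality, the same bound holds for its average over a segment. The weak variance in Lemma E.1(c) is therefore at most
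$$\frac{C2^{jd_w}}{n_cL_r}\le Cr\ell\epsilon^2\,2^{-j_cd_x}\le\frac{Cr\epsilon^2}{\ell}.$$

The level-$j$ grid in $w$ has at most $e^{C\ell}$ points. Lemma E.1(c) and a union bound give $\langle\max_w\Phi(w)\rangle_2\le Cr^2(j'+1)\epsilon$ on this grid. Interpolation in $w$ and $v$ costs a factor $C^r$. This proves (A.6).

The terms of (3.2) whose only noise factor is in position $s$ add up to
$$\sum_{\lambda=(\lambda_t)_{t\ne s},\ |\lambda|\le J}\ \frac1{n_c}\sum_{i\in c}K_{j_c-|\lambda|}\xi_{i,s}(u_s)\prod_{t\ne s}D_{\lambda_t}\Delta_i(u_t).$$
For $r=1$, (A.6) bounds this by $C\epsilon$. Now let $r\ge2$.

For $\lambda\ne0$, apply (A.6) with $j'=j_c$. By (A.5), these terms contribute at most
$$C^r\ell\epsilon\cdot r\,\frac{C\eta}{\ell}\,(C\eta)^{r-2}\le C^r\eta^{r-1}\epsilon .$$
For $\lambda=0$, write $(K_{j_0}\Delta_i)^{\otimes(r-1)}=\sum_{j'=0}^{j_0}\Gamma_{j',r-1}\Delta_i$. By (A.2) and (A.6), this term contributes at most
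$$C^r\eta^{r-2}\epsilon\sum_{j'\ge0}(j'+1)2^{-\alpha j'}\le C^r\eta^{r-2}\epsilon .$$

**Step 3: at least two noise factors.** Fix the set $\mathcal S$ of noise positions, with $\sigma=|\mathcal S|\ge2$, and fix $\lambda$ with $|\lambda|\le J$. Put
$$\varrho=\ell^2,\qquad \tau=\ell^4v_0\le\ell^{-12}\eta^4,\qquad V_s=\tau2^{\lambda_sd}.$$
By (A.3), $D_{\lambda_s}\xi_{i,s}(u_s)$ has variance at most $C\ell v_02^{\lambda_sd}$, and its summands are bounded by $C\ell^2v_02^{\lambda_sd}$. Lemma E.1(a) gives
$$\langle D_{\lambda_s}\xi_{i,s}(u_s)\rangle_2\le C\sqrt{V_s},\qquad \langle D_{\lambda_s}\xi_{i,s}(u_s)\rangle_\varrho\le C\sqrt{V_s(1\vee V_s)}.$$
By (A.4), $\tau2^{Jd}\le\ell^4n_c\epsilon^2\le n_c$. Since $\tau\le1$, it follows that
$$\prod_{s\in\mathcal S}(1\vee V_s)\le n_c,\qquad \prod_{s\in\mathcal S}V_s\le\tau^{\sigma-1}\ell^4n_c\epsilon^2 .$$

The noise factors are independent, so their moments multiply. Apply Lemma E.1(b) to the sum over individuals, and use $n_c^{1/\varrho}\le e$. At every point,
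$$\Big\langle\frac1{n_c}\sum_{i\in c}\prod_{s\in\mathcal S}D_{\lambda_s}\xi_{i,s}(u_s)\prod_{t\notin\mathcal S}D_{\lambda_t}\Delta_i(u_t)\Big\rangle_\varrho\le C^r\ell^4\tau^{(\sigma-1)/2}\epsilon\prod_{t\notin\mathcal S}a_{\lambda_t}.$$
The grid $\mathcal V_{j_c}^r$ has at most $e^{C\varrho}$ points. The same bound therefore holds for the supremum norm, with a larger $C$.

Now sum over $\lambda$. Each noise index has at most $\ell$ values, and $4+\sigma\le6(\sigma-1)$. The total is at most
$$C^r\big(\ell^6\sqrt\tau\big)^{\sigma-1}\eta^{r-\sigma}\epsilon\le C^r\eta^{r-1}\epsilon .$$
There are at most $2^r$ sets $\mathcal S$. Adding the three steps proves the lemma. ∎

## B Bounds on Optimal Bellman Operator Learning

### B.1 Proof of Lemma 4.1

Fix $(h_t,a)$, and regard $A=\sqrt{m_t}$ and $B=\sqrt{\widehat m_t}$ as elements of $L^2(dy)$. Then $\|A\|^2=m_{t-1}$ and
$$\|A\|\,\Big\|\frac A{\|A\|}-\frac B{\|B\|}\Big\|\le2\|A-B\|.$$
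If $B=0$, this remains true with any unit vector in place of $B/\|B\|$. Squaring and applying $\mathbb E_1^\pi$ gives $\delta_t\le2\mathsf h_t(\widehat m_t,m_t)$. The triangle inequality completes the proof. ∎

### B.2 Proof of Lemma 4.3

By linearity, it suffices to prove the bound with $\|F\|_{(s)}$ for each $s$. Fix the block sizes, and let argument $s$ lie in block $t$. Let $F^*(u_s)$ be the supremum of $|F|$ over its other arguments. The maps $S_0$ and $S_1$ are bounded in the supremum norm. The corresponding term of $\mathcal L^g_{k,r}F$ is therefore bounded in absolute value by
$$C^r\Big(F^*(u_t)+\int F^*(w_t,y)\,dy\Big).$$
Given $(H_t,A_t)$, the next state has density $q\le C$. Under every policy, the last display thus has $L^2$ norm at most $C^r\|F\|_{(s)}$. Summing over the block sizes proves the lemma. ∎

### B.3 Proof of Theorem 4.1

Since $\delta_t^2\le2$ and $\varepsilon_{n,T}^2\ge1/n$, Lemma 4.2 lets us assume ideal data and restrict Part I to $\mathcal E$.

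For nonnegative numbers $x_c$ and $x_c'$, the triangle inequality in Euclidean space gives
$$\Big(\sqrt{\textstyle\sum_cx_c}-\sqrt{\textstyle\sum_cx_c'}\Big)^2\le\sum_c\big(\sqrt{x_c}-\sqrt{x_c'}\big)^2.\tag{B.1}$$
If $\|f_\theta-g\|_\infty\le\eta$, then $p_\theta/q\ge e^{-C\eta}$. Any average $G_c$ of the products (3.1) is therefore at least $e^{-C\eta k}$. Also $(\sqrt{G'_+}-\sqrt G)^2\le(G'-G)^2/G$ for $G>0$. For weights $\omega_c\ge0$ and arbitrary functions $G_c'$, we obtain
$$\mathsf h_k^2\Big(\sum_c\omega_cq_c^{\otimes k}G_c,\ \sum_c\omega_cq_c^{\otimes k}(G_c')_+\Big)\le e^{C\eta k}\sum_c\omega_c\sup_\pi\mathbb E^\pi_{q_c}(G_c-G_c')^2.\tag{B.2}$$
We also use
$$\sum_{r\ge0}\binom{k+r-1}{r}x^r=(1-x)^{-k}\le e^{2xk},\qquad 0\le x\le\tfrac12.\tag{B.3}$$

**Part I.** By (3.1), $m_k^{(n)}=\sum_c(n_c/n)\,q_c^{\otimes k}G_c$, where $G_c=1+\sum_{r\ge1}\mathcal L^{g_c}_{k,r}\mu_{c,r}$. Use Lemma 4.4 for $r\le\ell$, and use $\|\mu_{c,r}\|_*\le\eta^r\le2^{-\ell}(2\eta)^r$ for $r>\ell$. Conditionally on the types and pilots, Lemma 4.3 and (B.3) give
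$$\Big\langle\sup_\pi\big(\mathbb E^\pi_{q_c}(\widehat G_{c,k}-G_c)^2\big)^{1/2}\Big\rangle_2\le\big(\eta^{-2}(n_cT)^{-\beta}+2^{-\ell}\big)e^{C\eta k}.$$
Here $2^{-\ell}\le(nT)^{-1}$. Concavity gives $\sum_c(n_c/n)(n_cT)^{-2\beta}\le(M/(nT))^{2\beta}$. By (B.2),
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathsf h_k^2(\widehat m_k,m_k^{(n)})\big]\le C\eta^{-4}e^{C\eta k}\Big(\frac M{nT}\Big)^{2\beta}.$$

**Part II.** Here we use deterministic centers. Choose a maximal $\eta/4$-separated set $\{g_c\}$ among the densities $f_\theta$ of the support of $\Pi$. Partition the support into at most $M$ Borel cells on which $\|f_\theta-g_c\|_\infty\le\eta/4$. Then $\Delta_\theta=f_\theta-g_c$ is small.

Discard cells of probability zero. Let $\omega_c$ and $n_c$ be the probability and the sample count of cell $c$. Let $m_{c,k}$ be the likelihood under $\Pi$ conditioned on that cell, and put $m_k'=\sum_c(n_c/n)m_{c,k}$. Since $\mathbb E_1^\pi m_{c,k}=1$, (B.1) gives
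$$\mathbb E\,\mathsf h_k^2(m_k',m_k)\le\sum_c\frac{\mathbb E(n_c/n-\omega_c)^2}{\omega_c}\le\frac Mn.$$

Given the cell labels, the types in each cell are independent and identically distributed. Write $\Delta_\theta^{\otimes r}=\sum_{j\ge0}\Gamma_{j,r}\Delta_\theta$, and apply Lemma E.1(a) on each grid $\mathcal V_j^r$. By (A.2), for every nonempty cell,
$$\Big\langle\Big\|\frac1{n_c}\sum_{i\in c}\Delta_{\theta_i}^{\otimes r}-\mathbb E[\Delta_\theta^{\otimes r}\mid c]\Big\|_\infty\Big\rangle_2\le\frac{C^r\eta^{r-1}}{\sqrt{n_c}}\sum_{j\ge0}(j+1)2^{-\alpha j}\le\frac{C^r\eta^{r-1}}{\sqrt{n_c}}.$$
As in Part I, Lemma 4.3, (B.2) and (B.3) now yield
$$\mathbb E\,\mathsf h_k^2(m_k^{(n)},m_k')\le C\eta^{-2}e^{C\eta k}\,\frac Mn .$$

Choose $\eta_0$ so that $C\eta\le(1-\gamma)/2$ in the final bounds of both parts. Lemma 4.1 then proves the theorem. ∎

## C Bounds on Value Function Learning

### C.1 Proof of Lemma 4.5

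Let $V_{\max}=R_{\max}/(1-\gamma)$ and $e=|\widehat Q-Q^*|$. Both fixed points take values in $[0,V_{\max}]$. Subtracting their Bellman equations gives
$$e(h,a)\le V_{\max}\int|\widehat p-\bar p|(y|h,a)\,dy+\gamma\int\sup_{a'}e\big((h,a,y),a'\big)\,\bar p(y|h,a)\,dy.$$
By Cauchy–Schwarz, the first integral has $L^2$ norm at most $2\delta_t$ at time $t$, under every policy. The supremum in the second is over a countable set, so a policy can approach it measurably at time $t+1$. Jensen's inequality gives $e_t\le2V_{\max}\delta_t+\gamma e_{t+1}$. Iterating proves the first claim.

The definition of $\widehat\pi$ gives
$$V^*(h)-Q^*(h,\widehat\pi(h))\le2\sup_ae(h,a)+R_{\max}/n .$$
Insert this in (2.2), and use $(1-\gamma)\sum_t\gamma^{t-1}e_t\le\|\widehat Q-Q^*\|_\Pi$. ∎

### C.2 Proof of Theorem 4.2

Since $\gamma\le e^{-(1-\gamma)}$, Theorem 4.1 and Lemma 4.5 give
$$\langle e_t\rangle_2\lesssim R_{\max}(1-\gamma)^{-4}e^{(1-\gamma)t/4}\varepsilon_{n,T}.$$
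Moreover, $(1-\gamma)\sum_t\gamma^{t-1}e^{(1-\gamma)t/2}\le C$. This proves the bound for $\widehat Q$. The regret bound follows from Lemma 4.5. ∎

## D Proof of Theorem 4.3

The auxiliary notation in this appendix is local to it.

### D.1 A Family with Explicit Action Gaps

Superscript $(1)$ denotes the first coordinate. Let $\varphi(y)$ be a nonzero smooth function of $y^{(1)}$. Take it bounded by one, supported in $0<y^{(1)}<1/2$, and odd about $1/4$. Set $R=(1+\varphi)/2$ and $s(a)=2a^{(1)}-1$.

For $z\in[-1,1]$, let the behavior policy be uniform, and let
$$p_z(y|w)=1+zG(w,y),\qquad G(w,y)=c_1s(a)\varphi(y)+g(w,y).$$
We require three properties of $g$:

- it vanishes for $y^{(1)}<1/2$;
- it integrates to zero in $y$;
- the law of $g(w,Y)$, for uniform $Y$, does not depend on $w$.

These are valid types if $c_1>0$ and the Hölder norm of $g$ are small enough. A population is now a distribution of $z$. Let $\Pi_h$ be the posterior of $z$ after history $h$, and let $\zeta(h)$ be its mean. The expected immediate reward is $\frac12+c_2\zeta(h)s(a)$, where $c_2=\frac{c_1}2\int\varphi^2$.

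**Lemma D.1.** *For every history $h$ and action $a$,*
$$V^*(h)-Q^*(h,a)\ge c_2\big(|\zeta(h)|-\zeta(h)s(a)\big),\qquad \int Q^*(h,a)s(a)\,da=\frac{c_2}3\,\zeta(h).$$

*Proof.* For finite positive measures $\mu$ on $[-1,1]$, define $v_0=0$ and
$$v_{k+1}(\mu)=\sup_{|s|\le1}\Big\{\int\big(\tfrac12+c_2sz\big)\mu(dz)+\gamma\int v_k\big((1+zG(w,y))\mu\big)\,dy\Big\},$$
where $w$ is any pair with $s(a)=s$. The two parts of $G$ have disjoint supports, so by the third property the last integral depends on $w$ only through $s$.

By induction, each $v_k$ is convex and positively homogeneous. The next posterior is $(1+zG)\Pi_h/\bar p$, so homogeneity shows that $v_k(\Pi_h)$ is the $k$-th value iterate. Passing to the limit gives
$$Q^*(h,a)=\tfrac12+c_2\zeta(h)s(a)+\Psi\big(\Pi_h,s(a)\big),$$
with $\Psi$ convex in $s$. It is also even in $s$, because $\varphi$ is odd. Hence $\Psi$ is maximal at both $s=1$ and $s=-1$, which gives the first claim. Evenness and $\int s(a)^2da=1/3$ give the second. ∎

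Put $B_t(\pi)=\mathbb E^\pi[|\zeta(H_t)|-\zeta(H_t)s(A_t)]$. By (2.2),
$$\mathrm{Reg}(\pi)\ge c_2\gamma^{t-1}B_t(\pi).\tag{D.1}$$
For an arbitrary estimator $\widehat Q$, put $\widehat\zeta(h)=\frac3{c_2}\int\widehat Q(h,a)s(a)\,da$. Lemma D.1 gives
$$\|\widehat Q-Q^*\|_{L^1(\rho)}\ge\frac{c_2}3(1-\gamma)\gamma^{t-1}\,\mathbb E^{\mathrm{unif}}|\widehat\zeta-\zeta|(H_t).\tag{D.2}$$
Consider the policy that is uniform before time $t$ and then chooses $s(A_t)=\operatorname{sign}\widehat\zeta(H_t)$. It satisfies $B_t\le2\,\mathbb E^{\mathrm{unif}}|\widehat\zeta-\zeta|(H_t)$. A lower bound on $B_1$ or $B_2$ for all data-dependent policies therefore applies to both risks.

### D.2 The Term $n^{-1/2}$

Take $g=0$. Consider the two populations on $z\in\{-1,1\}$ with means $\pm\delta$, where $\delta=1/(8\sqrt n)$. By Pinsker's inequality, the laws of the $n$ labels are within $1/2$ in total variation. The same then holds for the labeled data. Since $\zeta(H_1)=\pm\delta$, the average of $\mathbb EB_1(\widehat\pi)$ over the two populations is at least $\delta/2$.

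### D.3 The Term $(nT)^{-\beta}$

Let $z=\pm1$ with equal probabilities. We encode unknown bits in the positions of small bumps of $g$. Moving a bump leaves the amount of information in a transition unchanged, but it changes which type a given next state favors.

**Construction.** Let $N$ be a multiple of $6\cdot2^{d_w}$. Tile $\{y^{(1)}\ge1/2\}$ by boxes with first side $3/N$ and all other sides $1/N$. Denote their lower corners by $y_l$. Divide the boxes into classes $\mathcal I_v$, indexed by $v\in\{0,1/2\}^{d_w}$, each of size $I=N^{d_x}/(6\cdot2^{d_w})$.

Let $\psi:\mathbb R^{d_w}\to[0,1]$ be smooth, equal to one on $[-\frac14,\frac14]^{d_w}$, and supported in $(-\frac12,\frac12)^{d_w}$. Let $\chi_0\ge0$ be smooth, nonzero and supported in $(0,1)^{d_x}$. Put $\chi=\chi_0-\chi_0(\cdot-\mathbf e)$, where $\mathbf e$ is the first unit vector.

For signs $\sigma_{jl}\in\{-1,1\}$, with $j\in\{0,\dots,N\}^{d_w}$, define
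$$\tau_l(w)=\sum_j\frac{1+\sigma_{jl}}2\,\psi(Nw-j-v)\quad(l\in\mathcal I_v),\qquad g_\sigma(w,y)=c_3N^{-\alpha}\sum_l\chi\big(N(y-y_l)-\tau_l(w)\mathbf e\big).$$
Since $0\le\tau_l\le1$, each bump stays inside its box. Thus $g_\sigma$ has the three required properties. Its derivatives of order $k$ are at most $C_kc_3N^{k-\alpha}$, so its Hölder norm is at most $Cc_3$. Fix $c_3$ small enough.

**Reduction to estimating signs.** Every $w$ satisfies $\psi(Nw-j-v)=1$ for some pair $(v,j)$. For that pair, for $l\in\mathcal I_v$, and for $y$ in the middle third of box $l$,
$$G(w,y)=c_3N^{-\alpha}\sigma_{jl}\,\chi_0\big(N(y-y_l)-\mathbf e\big).$$
The population has mean zero, so $X_2$ is uniform given $(X_1,A_1)$, and $\zeta(H_2)=G(U_1)$.

Give $\sigma$ the uniform distribution, and include the group labels in $\mathbb D$. Given $\mathbb D$, the pair $(U_1,A_2)$ is independent of $\sigma$. The integrand of $B_2$ is nonnegative, so we may restrict it to the middle thirds above. Since $IN^{-d_x}$ is a constant,
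$$\mathbb EB_2(\widehat\pi)\gtrsim N^{-\alpha}\Big(1-\mathbb E\max_{v,j}\frac1I\sum_{l\in\mathcal I_v}\big|\mathbb E[\sigma_{jl}\mid\mathbb D]\big|\Big).\tag{D.3}$$
The maximum accounts for the policy's freedom to choose its first action.

Let $\widehat\sigma_{jl}$ be the sign of $\mathbb E[\sigma_{jl}\mid\mathbb D]$, and put $Z_{vj}=I^{-1}\sum_{l\in\mathcal I_v}\sigma_{jl}\widehat\sigma_{jl}$. By Jensen's inequality, the expected maximum in (D.3) is at most $\mathbb E\max_{v,j}Z_{vj}$.

**Change of measure.** Fix $(v,j)$. Let $\mathbb P'$ be the law under which $\sigma$ is uniform, but the data are generated with the signs $(\sigma_{jl})_{l\in\mathcal I_v}$ replaced by $-1$. Under $\mathbb P'$ these signs are independent of the data. Hoeffding's inequality gives $\mathbb P'(Z_{vj}>\frac12)\le e^{-I/8}$.

Fix $\sigma$ and $z$, and let $p$ and $p'$ be the original and modified transition densities. They differ by at most $CN^{-\alpha}$, and only when $w$ lies in a set $E$ of volume at most $N^{-d_w}$. Hence
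$$1\le\Lambda(w):=\int\frac{p(y|w)^2}{p'(y|w)}\,dy\le1+CN^{-2\alpha}\mathbf 1_E(w).$$

For one trajectory, the second moment of the likelihood ratio equals the mean of $\prod_{t\le T}\Lambda(X_t,A_t)$ under the transition density $p^2/(p'\Lambda)$. This density is bounded. Each pair $(X_t,A_t)$ therefore has a bounded conditional density given the earlier pairs, and the mean is at most $(1+CN^{-2\alpha-d_w})^T$. Multiplying over individuals and applying Cauchy–Schwarz gives
$$\mathbb P\big(Z_{vj}>\tfrac12\big)\le\exp\big(CnTN^{-2\alpha-d_w}-I/16\big).$$

Take the least admissible $N$ with $N^{d+2\alpha}\ge C_1nT$. For a large constant $C_1$, the last bound is at most $e^{-I/32}$. Its sum over the $2^{d_w}(N+1)^{d_w}$ pairs $(v,j)$ is then at most $1/4$. Thus $\mathbb E\max_{v,j}Z_{vj}\le3/4$, and (D.3) gives
$$\mathbb EB_2(\widehat\pi)\gtrsim N^{-\alpha}\gtrsim(nT)^{-\beta}.$$
Together with Section D.2, (D.1) and (D.2), this proves the first part of the theorem.

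### D.4 Short Trajectories

Take $g=0$ and $k=T+1$. Let $P_k$ be the Legendre polynomial of degree $k$, so that $|P_k|\le1$ on $[-1,1]$. Consider the two populations with densities $\frac12(1\pm P_k(z))$.

The likelihood of $T$ transitions is a polynomial in $z$ of degree at most $T$. The two populations therefore give the same data law and the same $m_T$. Their posterior means satisfy
$$m_T\cdot(\zeta_+-\zeta_-)(h_{T+1})=\prod_{t=1}^TG(u_t)\int_{-1}^1z^kP_k(z)\,dz,$$
where
$$\int_{-1}^1z^kP_k(z)\,dz=\frac{2^{k+1}(k!)^2}{(2k+1)!}\ge\frac{2^{1-k}}{2k+1}.$$
Consequently,
$$\mathbb E^{\mathrm{unif}}|\zeta_+-\zeta_-|(H_{T+1})\ge\Big(\frac{c_1}2\int|\varphi|\Big)^T\frac{2^{1-k}}{2k+1}\ge e^{-CT}.$$
The triangle inequality and (D.2), with $t=T+1$, prove the last claim. ∎

## E Auxiliary Results

**Lemma E.1.** *Let $Y_1,Y_2,\dots$ be finitely many independent centered random elements, and let $S=\sum_iY_i$. The constants below are universal.*

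*(a) (Bernstein; see Boucheron et al., 2013.) If the $Y_i$ are real, $|Y_i|\le b$ and $\operatorname{Var}S\le v$, then*
$$\mathbb P\big(|S|>C(\sqrt{vx}+bx)\big)\le2e^{-x}\quad(x>0),\qquad \langle S\rangle_\varrho\le C(\sqrt{\varrho v}+\varrho b)\quad(\varrho\ge2).$$
*The largest absolute value of $m$ such sums has $L^2$ norm at most $C(\sqrt{v\log2m}+b\log2m)$.*

*(b) (Rosenthal; Johnson et al., 1985.) For real $Y_i$ and $\varrho\ge2$,*
$$\langle S\rangle_\varrho\le C\varrho\Big[\Big(\sum_i\langle Y_i\rangle_2^2\Big)^{1/2}+\Big(\sum_i\langle Y_i\rangle_\varrho^\varrho\Big)^{1/\varrho}\Big].$$

*(c) (Talagrand; Klein and Rio, 2005.) Let the $Y_i$ lie in a finite-dimensional normed space, with $\|Y_i\|\le b$. Suppose the weak variance is at most $v$, meaning that $\operatorname{Var}\psi(S)\le v$ for every linear functional $\psi$ of norm at most one. Then, for $x>0$,*
$$\mathbb P\big(\|S\|>2\,\mathbb E\|S\|+C(\sqrt{vx}+bx)\big)\le e^{-x}.$$
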